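\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How much must a probe remember? On Finite-State Path Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean delays of the $N$ nodes of an acyclic network are to be estimated from
the total delays of randomly routed probes. We ask how the attainable error
depends on the number $k$ of states in the header of a probe. Every
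distribution on paths is matched by a $k$-state probe up to a factor $O(N/k)$,
for all linear functionals at once. This is tight for E-optimality and for the
mean squared error on a set of target nodes, and tight up to $\log^2(2N/k)$ for
the total mean squared error. In contrast, one bit is within a constant of
D-optimal. When all probes are equally noisy, a probe with no header is within
a constant of G-optimal, and its routing probabilities can be computed in
polynomial time.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that each router in a network delays a packet by a random amount, and
that a probe reports only its total delay. An optimal design for estimating the
mean delays is a distribution over whole paths. Routers, however, decide one
hop at a time, and all they know of a probe's past is what is written in its
header. Hallak and Mannor \cite{HM} studied two extremes: arbitrary
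distributions, and product distributions, in which each router chooses the next
hop independently and no header is needed. We study the range between them.

\begin{problem}\label{prob}
A directed acyclic graph (DAG) has a source, a drain and $N$ inner nodes. Node
$v$ delays each probe by an independent $\mathcal N(\mu_v,1)$ amount, with
$\mu_v$ unknown. A probe carries a header with $k$ possible values. Every node
may read the header, rewrite it, and use it in choosing the next hop. How much
larger than the unconstrained optimum can the best attainable estimation error
be?
\end{problem}

A little memory can be worth a great deal:

\begin{example}\label{ex:bit}
Take a chain with $n$ optional nodes, each of which can be visited or bypassed.
To tell a common shift in their delays from the delay of the rest of the chain,
the number of visited nodes has to vary from probe to probe. With independent
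choices its variance is at most $n/4$. If the source tosses one coin and writes
``all'' or ``none'' in the header, the variance is $n^2/4$.
\end{example}

One might hope that a few bits are always enough. We show that the answer to
Problem \ref{prob} is instead of order $N/k$. In the worst case each bit only
halves the error, and coming within a factor $t$ of the optimum takes
$\log_2(N/t)\pm O(1)$ bits. This holds for the E-criterion and for the mean
squared error (MSE) on a set of target nodes. For the total MSE our lower bound
is weaker by a squared logarithm. We also show that memory helps in few
directions only, so that the determinant and prediction criteria need almost
none of it.

Section 2 reviews related work, and Section 3 sets up the model and treats
$k=1$. Section 4 proves the two sides of the trade-off. Section 5 deals with
the determinant. Section 6 deals with prediction, which is the criterion used
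for exploration in bandit problems. Section 7 lists what remains open.

\section{Previous work}

The model and the product distributions come from \cite{HM}, where the latter
are evaluated by simulation and bounding their distance from the optimum is
left open. That question is the case $k=1$ of Problem \ref{prob}. For optimal
design in general see \cite{Puk}, and for designs over an explicit list of
network paths see \cite{Amjad}.

Mutn\'y, Janik and Krause \cite{MJK} study design in Markov chains when each
visited state gives a separate observation. The information matrix is then
linear in the visit frequencies, which a memoryless policy can reproduce. Here
only a sum is observed, so correlations along the path matter. Attia
\cite{Attia} uses both first-order and higher-order Markov policies for
trajectory design. We know of no earlier trade-off between the memory of a
sampler and its statistical efficiency in the model of Problem \ref{prob}.

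Exploration over paths appears in combinatorial bandits \cite{CBL}, and
exploration based on John's ellipsoid in \cite{BCK}. The relevant quantity is
the largest prediction variance, whose optimum is the dimension $N$ \cite{KW}.
Barycentric spanners \cite{AK} give $O(N^2)$ in polynomial time. Volumetric
spanners \cite{HK} give $O(N)$ for explicitly listed sets, and have relaxed
versions for implicit sets. Maiti et al.\ \cite{Maiti} avoid computing a design
and obtain regret bounds in terms of the number of edges, which may be of order
$N^2$. Theorem \ref{thm:G} gives prediction variance $O(N)$ on every DAG, in
polynomial time and with a product distribution.

Several tools are borrowed. We use two extensions of the sparsification theorem
of Batson, Spielman and Srivastava \cite{BSS}: one with linear constraints
\cite{LWZ}, which builds on \cite{RR,JRT}, and one for stable rank \cite{CNW}.
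Lemma \ref{lem:inc} is the usual martingale decomposition, and a similar
telescoping is used in \cite{Maiti}. Lemma \ref{lem:bias} uses weight pushing
\cite{TW}. The good design in Theorem \ref{thm:lower} measures prefix sums
through dyadic intervals, as the tree mechanism of \cite{DNPR} does. Lemma
\ref{lem:chain} is a chaining argument with nested nets (see \cite{Tal}).

\section{The finite-state problem}

Let $G$ be a DAG with source $s$, drain $d$ and inner nodes $v_1,\dots,v_N$ in
topological order. We assume that every node lies on an $s$--$d$ path, and that
there are no parallel edges and no edge $s\to d$. The set of $s$--$d$ paths is
$X$. We identify a path with its characteristic vector $x\in\{0,1\}^N$ and
write $|x|$ for its number of inner nodes. The graph is \emph{identifiable} if
$X$ spans $\R^N$. Indicator vectors are written $\one_a$. The letters $c,C$ and
the $O(\cdot)$ notation stand for absolute positive constants.

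A \emph{design} is a distribution on $X$. For any measure $p$ on $X$ put
\[
M(p)=\sum_{x\in X}\frac{p(x)}{|x|}xx^\top,\qquad
F(p)=\sum_{x\in X}p(x)xx^\top .
\]
The information matrix of Problem \ref{prob} is $M$. The matrix $F$ takes its
place when all probes have the same noise, as in \cite[Section 7]{HM}. For an
information matrix $J$, the variance of the best unbiased estimator of
$a^\top\mu$ is
\[
a^\top J^{-1}a=\sup\{(a^\top\mu)^2:\ \mu^\top J\mu\le1\},
\]
and we use the right side as a definition when $J$ is singular. Our first three
criteria are the total MSE, the MSE on a set $T$ of nodes, and the variance in
the worst direction:
\[
\mathsf A(J)=\tr J^{-1},\qquad
\mathsf A_T(J)=\sum_{v\in T}(J^{-1})_{vv},\qquad
\mathsf E(J)=\lambda_{\max}(J^{-1}).
\]

\begin{defn}
A \emph{$k$-state sampler} starts at $s$ with header $1$. At node $u$ with
header $h\in\{1,\dots,k\}$ it draws the next node and the new header from a
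joint distribution that depends only on $(u,h)$. The law of its path is a
\emph{$k$-state design}. The $1$-state designs are the \emph{product designs}.
\end{defn}

Let $y\ge0$ be an $s$--$d$ flow of value $|y|>0$. Consider the walk that leaves
each node along the edge $e$ with probability proportional to $y_e$, and let
$\bar y$ be $|y|$ times the law of its path. The edge marginals of the measure
$\bar y$ are the $y_e$. The next lemma holds in any DAG, with parallel edges
allowed.

\begin{lem}\label{lem:inc}
Let $f$ be a function on the edges and let $f(x)=\sum_{e\in x}f(e)$. There is a
function $V$ on the nodes, depending linearly on $f$, such that the numbers
$\delta_e=f(e)+V(v)-V(u)$, for $e=(u,v)$, satisfy
\[
f(x)=\sum_{e\in x}\delta_e\ \text{ for every path }x,\qquad
\sum_x\bar y(x)f(x)^2=\sum_ey_e\delta_e^2 .
\]
\end{lem}

\begin{proof}
For an inner node $v$ with positive flow, let $V(v)$ be the expected sum of $f$
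along the walk from $v$ to $d$. Put $V=0$ elsewhere, including at $s$ and $d$.
The first identity follows by telescoping. Along the walk, each $\delta_e$
after the first has mean zero given the past. Hence the cross terms in
$f(x)^2$ have mean zero, which gives the second identity.
\end{proof}

The factor $1/|x|$ in $M$ can be removed at the cost of one bit:

\begin{lem}\label{lem:bias}
Let $q$ be a multiple of a $k$-state design, with $\sum_xq(x)|x|=1$. Then
$p(x)=|x|q(x)$ is a $2k$-state design, and $M(p)=F(q)$.
\end{lem}

\begin{proof}
Add a flag to the header. It is down at $s$, may be raised on arrival at any
inner node, is never lowered, and must be up before the move to $d$. Give each
allowed move a weight equal to the probability of the underlying move. A run
along $x$ has $|x|$ flagged versions, so the total weight of $x$ is
proportional to $p(x)$. For a pair $\xi$ consisting of a node and a flagged
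header, let $Z(\xi)$ be the total weight of its continuations to $d$.
Multiplying the weight of each move $\xi\to\xi'$ by $Z(\xi')/Z(\xi)$, for
$Z(\xi)>0$, gives transition probabilities that generate $p$.
\end{proof}

\begin{prop}\label{prop:one}
Let $\ell=\max_x|x|$. For every design $p$ there is a product design $p'$ with
$M(p)\preceq2\ell\,M(p')$ and $F(p)\preceq2\ell\,F(p')$.
\end{prop}

\begin{proof}
Let $y$ be the edge marginals of $p$ and let $p'=\bar y$. Given $\mu$, apply
Lemma \ref{lem:inc} to $f(u,v)=\mu_v$, where $\mu_d=0$. A path has
$|x|+1\le2|x|$ edges, so $(\mu^\top x)^2\le2|x|\sum_{e\in x}\delta_e^2$.
Dividing by $|x|$ and averaging over $p$ gives $M(p)\preceq2F(p')$. Both claims
follow, since $F\preceq\ell M$ for every design.
\end{proof}

\section{Graph paths with $k$ header states}

\subsection{The block distribution}

The loss in Proposition \ref{prop:one} is the number of times the sampler
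forgets its past. With $k$ states we arrange that it forgets only $O(N/k)$
times. We need the following result of Lau, Wang and Zhou.

\begin{prop}[{\cite[Theorem 1.2]{LWZ}}]\label{prop:sparse}
There is a constant $C_0$ such that for any finite family of vectors
$a_i\in\R^D$ and weights $y_i\ge0$ there are weights $y_i'\ge0$, at most $C_0D$
of them nonzero, with
\[
\sum_iy_i'a_i=\sum_iy_ia_i,\qquad
\sum_iy_i'a_ia_i^\top\succeq\frac12\sum_iy_ia_ia_i^\top .
\]
\end{prop}

This is the cited theorem with $\epsilon=1/2$, applied to the matrices
$y_ia_ia_i^\top$ normalized to sum to a projection, and to the subspace
$\{z:\sum_iz_iy_ia_i=0\}$.

\begin{thm}\label{thm:upper}
For every DAG, every design $p$ and every $1\le k\le N$ there is a $k$-state
design $p'$ with
\[
M(p)\preceq C\,\frac Nk\,M(p').
\]
The same statement holds with $F$ in place of $M$.
\end{thm}

\begin{proof}
For $k<6C_0$ use Proposition \ref{prop:one}. Otherwise let
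$r=\lfloor k/(6C_0)\rfloor$, and cut $v_1,\dots,v_N$ into $B=\lceil N/r\rceil$
blocks of at most $r$ consecutive nodes. A \emph{segment} is a directed path
inside one block, possibly a single node.

Build a DAG $G'$ with two copies $v^-,v^+$ of each inner node, and with $s^+=s$
and $d^-=d$. Each segment from $u$ to $v$ gives an edge $u^-\to v^+$. Each edge
$(u,v)$ of $G$ that is not inside a block gives an edge $u^+\to v^-$. The
$s$--$d$ paths of $G'$ correspond bijectively to $X$, and each has at most
$2B+1$ edges.

Let $q(x)=p(x)/|x|$ in the case of $M$, and $q=p$ in the case of $F$. Let $y$
be the flow of marginals of $q$ in $G'$. To a segment $\sigma$ from $u$ to $v$
attach the vector
\[
a_\sigma=(\one_\sigma,\one_u,\one_v)\in\R^{3r}.
\]
Apply Proposition \ref{prop:sparse} to the segments of each block, and keep the
weights of all other edges. In the resulting $y'$, the total weight of the
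segments that start at, end at, or contain any given node is unchanged. Thus
$y'$ is a flow of the same value, and the measure $q'=\overline{y'}$ satisfies
\begin{equation}\label{eq:mass}
\sum_xq'(x)=\sum_xq(x),\qquad\sum_xq'(x)|x|=\sum_xq(x)|x|.
\end{equation}

Fix $\mu$. Apply Lemma \ref{lem:inc} to the \emph{new} flow $y'$, with
$f(\sigma)=\mu^\top\one_\sigma$ on segments and $f=0$ on the other edges. In
each block, $\delta_\sigma$ is a linear function of $a_\sigma$. Therefore
\[
\mu^\top F(q)\mu\le(2B+1)\sum_ey_e\delta_e^2
\le(4B+2)\sum_ey_e'\delta_e^2=(4B+2)\,\mu^\top F(q')\mu ,
\]
where the first step is Cauchy--Schwarz along each path.

The walk that defines $q'$ can be run in $G$ with at most $3C_0r$ states. The
header names the current segment among those retained in its block, and the
last node of a segment draws the next edge and the next segment. In the case of
$F$ take $p'=q'$. In the case of $M$ use \eqref{eq:mass} and Lemma
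\ref{lem:bias}, which needs at most $6C_0r\le k$ states. Finally,
$4B+2=O(N/k)$.
\end{proof}

\subsection{Interleaved lanes}

For the lower bound we interleave $2k$ chains like that of Example
\ref{ex:bit}. The probe returns to a common junction after every short detour,
so only its header can tell which chain it was measuring.

\begin{example}\label{ex:lanes}
For $n\ge4$ the graph $G_{n,k}$ has \emph{junctions} $c_0=s,c_1,\dots,c_n=d$,
joined by all \emph{backbone edges} $c_{t-1}\to c_t$ and $c_{t-1}\to c_{t+1}$.
It also has $2k$ \emph{lanes}. Lane $g$ has nodes $w_{g,1},\dots,w_{g,2n}$, and
its edges are those of the following \emph{detours}:
\begin{align*}
(g,1):&\quad c_0\to w_{g,1}\to c_1,\\
(g,2t):&\quad c_{t-1}\to w_{g,2t}\to w_{g,2t-1}\to c_t &&(1\le t\le n),\\
(g,2t+1):&\quad c_{t-1}\to w_{g,2t}\to w_{g,2t+1}\to c_{t+1} &&(1\le t<n).
\end{align*}
\end{example}

There are $4kn+n-1\le5kn$ inner nodes. Every path is a concatenation of
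backbone edges and detours, and has $n/4\le|x|\le3n$. So for every design
\begin{equation}\label{eq:MF}
F/(3n)\preceq M\preceq4F/n .
\end{equation}
Let $\gamma_t=\mu(c_t)$ for $0<t<n$, and let
$\theta_{g,j}=\mu(w_{g,j})+\mu(w_{g,j-1})$, where $\mu(w_{g,0})=0$. Then
$\theta_{g,j}$ is the mean delay added by detour $(g,j)$. The pair
$(\gamma,\theta)$ is a coordinate system for $\mu$, since
\begin{equation}\label{eq:prefix}
\mu(w_{g,j})=\sum_{i\le j}(-1)^{j-i}\theta_{g,i}.
\end{equation}

\begin{thm}\label{thm:lower}
In $G_{n,k}$ let $T=\{w_{g,2n}:1\le g\le2k\}$. Every $k$-state design has
\[
\mathsf A_T(F)\ge k^2n,\qquad\mathsf E(F)\ge kn^2/8,\qquad
\mathsf A(F)\ge k^2n^2/4 .
\]
The graph is identifiable, and some design has
\[
\mathsf A_T(F)=O(k^2),\qquad\mathsf E(F)=O(kn),\qquad
\mathsf A(F)=O(k^2n\log^2n).
\]
\end{thm}

\begin{proof}
\emph{The lower bounds.} Fix a $k$-state sampler. Define $z_t\in\R^{2k}$ to be
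$\one_g$ if the probe takes detour $(g,2t)$, and $0$ if it takes no such
detour. Let $\mathcal F_t$ be the history of nodes and headers up to the first
arrival at a junction of index at least $t-1$. It determines
$z_1,\dots,z_{t-1}$. If that junction is $c_t$, then $z_t=0$. If it is
$c_{t-1}$, then $\mathbb E[z_t\mid\mathcal F_t]$ depends only on the header, so
it is one of $k$ fixed vectors. Let $\Pi_t$ be the projection onto the
orthogonal complement of these vectors. Then $\tr\Pi_t\ge k$, and the
$\Pi_tz_t$ are martingale differences of norm at most $1$.

For each $g$ define $\mu^g$ by $\gamma=0$, $\theta_{\cdot,j}=0$ for odd $j$,
and $\theta_{\cdot,2t}=\Pi_t\one_g$. Then $x^\top\mu^g$ is the $g$th coordinate
of $\sum_t\Pi_tz_t$. Together with \eqref{eq:prefix} this gives
\[
\sum_g(\mu^g)^\top F\mu^g=\mathbb E\Big\|\sum_t\Pi_tz_t\Big\|^2\le n,\qquad
\sum_g\mu^g(w_{g,2t})=\sum_{i\le t}\tr\Pi_i\ge kt .
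\]
By Cauchy--Schwarz, any vectors $a_g$ satisfy
\[
\sum_ga_g^\top F^{-1}a_g\ge\frac1n\Big(\sum_ga_g^\top\mu^g\Big)^2 .
\]
The choice $a_g=\one_{w_{g,2n}}$ gives the bound on $\mathsf A_T$. For the $2k$
orthonormal vectors $a_g=n^{-1/2}\sum_t\one_{w_{g,2t}}$ the right side is at
least $k^2n^2/4$. This gives the bounds on $\mathsf A$ and $\mathsf E$.

\emph{The good design.} For each lane $g$ and each residue modulo $4$, list the
detours $(g,j)$ with $j$ in that residue class, in increasing order. There are
$8k$ lists, each of length at most $\lceil n/2\rceil$. The detours in a list
run parallel to backbone edges that do not overlap. Fix a backbone path through
all these edges. Any subset of the list can be substituted into this path
without changing the junctions it visits.

Let $H=\lfloor\log_2n\rfloor+1$. For $0\le h<H$, cut each list into consecutive
\emph{runs of level $h$}, of length $2^h$ except possibly for the last. At
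level $H-1$ a list is a single run. Write $\theta(R)$ for the sum of $\theta$
over a run $R$, and $S_h$ for the sum of $\theta(R)^2$ over all runs of level
$h$ in all lists. Let $\pi$ be the average of the uniform distribution on the
levels and the distribution proportional to $2^{h/2}$.

The design performs one of two experiments, each with probability $1/2$. The
first stays on the backbone, picks a random parity, and skips each inner
junction of that parity independently with probability $1/2$. The second picks
a uniform list and a level $h\sim\pi$, and substitutes each run of that level
independently with probability $1/2$. Bounding each conditional second moment
below by the variance, we get
\begin{equation}\label{eq:good}
\mu^\top F\mu\ge\frac{\|\gamma\|^2}{16}+\frac1{64k}\sum_h\pi_hS_h .
\end{equation}

The sign in \eqref{eq:prefix} is constant on each list. By binary expansion of
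its length, a prefix of a list is a disjoint union of at most one run of each
level. Hence $\mu(w_{g,j})=\sum_h\nu_h(g,j)$, where $\nu_h(g,j)$ is a signed
sum of at most four numbers $\theta(R)$ of level $h$. A run of level $h$ is
used by at most $2^h$ prefixes, and so by at most $4\cdot2^h$ values of $j$.
Thus $\|\nu_h\|^2\le16\cdot2^hS_h$. We have $\pi_h\ge1/(2H)$,
$\pi_{H-1}\ge1/8$ and $\sum_h2^h/\pi_h=O(n)$. So whenever $\mu^\top F\mu\le1$,
inequality \eqref{eq:good} gives $\|\gamma\|^2\le16$ and
\begin{gather*}
\mu(w_{g,2n})^2\le4S_{H-1}=O(k),\qquad
\mu(w_{g,j})^2\le4H\sum_hS_h=O(kH^2),\\
\sum_{g,j}\mu(w_{g,j})^2\le\Big(\sum_h\|\nu_h\|\Big)^2
\le16\Big(\sum_h\frac{2^h}{\pi_h}\Big)\sum_h\pi_hS_h=O(kn).
\end{gather*}
These estimates give the bounds on $\mathsf A_T$, $\mathsf A$ and $\mathsf E$
respectively. In particular $F$ is nonsingular.
\end{proof}

We can now answer Problem \ref{prob}.

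\begin{cor}\label{cor:main}
Let $1\le k\le N$, and take either $M$ or $F$ as the information matrix. Over
identifiable DAGs with at most $N$ inner nodes, the largest ratio between the
error of the best $k$-state design and that of the best design is
\begin{enumerate}
\item $\Theta(N/k)$ for $\mathsf E$, and for $\mathsf A_T$ with the worst
nonempty $T$;
\item between $c\,(N/k)/\log^2(2N/k)$ and $CN/k$ for $\mathsf A$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:upper} gives the upper bounds. The lower bounds are trivial
when $N<20k$. Otherwise apply Theorem \ref{thm:lower} and \eqref{eq:MF} with
$n=\lfloor N/(5k)\rfloor$.
\end{proof}

\section{The determinant criterion}

The proof of Theorem \ref{thm:lower} exhibits a large loss in only $2k$
directions. We now show that a large loss cannot occur in most directions, even
in a dense graph.

Give every node $v\ne s$ an entry \emph{port} $v^-$ and every node $u\ne d$ an
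exit port $u^+$. There are $m=2N+2$ ports. For an edge $e=(u,v)$, a path $x$
and a flow $y$ put
\[
b_e=\one_{v^-}-\one_{u^+}\in\R^m,\qquad b_x=\sum_{e\in x}b_e,\qquad
L_y=\sum_ey_eb_eb_e^\top .
\]
So $L_y$ is the Laplacian of a weighted undirected graph on the ports. Apply
Lemma \ref{lem:inc} to $f(u,v)=\mu_v$, and set $\phi(v^-)=\mu_v+V(v)$ and
$\phi(u^+)=V(u)$. This defines a linear map $\mu\mapsto\phi$ with
\begin{equation}\label{eq:ports}
\mu^\top x=\phi^\top b_x\quad(x\in X),\qquad
\mu^\top F(\bar y)\mu=\phi^\top L_y\phi .
\end{equation}

\begin{thm}\label{thm:D}
For every design $p$ there are a product design $p'$ and a $2$-state design
$p''$ with
\[
\det F(p)\le64^{N+1}\det F(p'),\qquad\det M(p)\le64^{N+1}\det M(p'').
\]
\end{thm}

\begin{proof}
We show that $\det F(q)\le8^m\det F(\bar y)$ for any measure $q$ with edge
marginals $y$. The theorem follows by taking $q=p$, and by taking
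$q(x)=p(x)/|x|$ and using Lemma \ref{lem:bias}. We may assume that $F(q)$ is
nonsingular. Then so is $F(\bar y)$, because the support of $\bar y$ contains
that of $q$.

Let $K=\sum_xq(x)b_xb_x^\top$, and keep only the edges with $y_e>0$ in the
graph on the ports. Regard $L_y$ and $K$ as forms on $\R^m$ modulo the
indicators of the components, with coordinates obtained by fixing one port of
each component at zero. By the matrix-tree theorem, $\det L_y=\tau$, the
product of the weighted spanning tree counts of the components. By
\eqref{eq:ports} and eigenvalue interlacing,
\[
\frac{\det F(q)}{\det F(\bar y)}
\le\frac{\det(F(\bar y)+F(q))}{\det F(\bar y)}\le\frac{\det(L_y+K)}\tau .
\]

We bound the numerator by Hadamard's inequality, in a basis found by
contracting edges one at a time and deleting loops. At any stage the vertices
are sets $P$ of ports. Let $\kappa$ be the number of non-isolated vertices. For
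each of them let $y(\partial P)$ be its weighted degree, and put
$\omega_P=(1+|P|)\,y(\partial P)$. A path uses each port at most once, so at
most $|P|$ of its edges cross the boundary of $P$. Hence
$\one_P^\top K\one_P\le|P|\,y(\partial P)$, and
$\one_P^\top(L_y+K)\one_P\le\omega_P$.

Let $R_e$ be the effective resistance across $e$ in the current graph. Foster's
theorem \cite{Foster} gives $\sum_ey_eR_e\le\kappa$, while
\[
\sum_{e=PP'}y_e\Big(\frac1{\omega_P}+\frac1{\omega_{P'}}\Big)
=\sum_P\frac1{1+|P|}\ge\frac{\kappa^2}{\kappa+m}.
\]
So some edge $e$ has an endpoint $P$ with $\omega_PR_e\le2(1+m/\kappa)$. Record
$\one_P$, contract $e$, and repeat until no edges remain.

A contraction multiplies the spanning tree count by $R_e$, so the product of
the chosen resistances is $1/\tau$. The passage from $\one_P,\one_{P'}$ to
$\one_P,\one_{P\cup P'}$ is unimodular, so the recorded vectors form a
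unimodular basis of the quotient. Since $\kappa$ decreases at every step,
\[
\frac{\det(L_y+K)}\tau\le\prod_{\text{steps}}\omega_PR_e
\le\prod_{\kappa=1}^m2\Big(1+\frac m\kappa\Big)=2^m\binom{2m}m\le8^m .\qedhere
\]
\end{proof}

The D-efficiency of a design is the $N$th root of the ratio of its determinant
to the optimal one. Thus a single bit guarantees D-efficiency at least
$64^{-1-1/N}$ in Problem \ref{prob}.

\section{Online bandits}

An exploration distribution should predict the loss of every path well. It is
therefore judged by the G-criterion $\max_{x\in X}x^\top F(p)^{-1}x$. The
Kiefer--Wolfowitz theorem \cite{KW} states that, for any finite set of vectors,
the minimum of this quantity over designs is the dimension of their span.

\begin{thm}\label{thm:G}
Every identifiable DAG has a product design $p_0$, computable in polynomial
time, such that $x^\top F(p_0)^{-1}x\le CN$ for all $x\in X$.
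\end{thm}

We first replace the exponentially many constraints by one constraint per edge.
Let $U=\operatorname{span}\{b_e\}$, and extend operators on $U$ by zero on
$U^\perp$.

\begin{defn}
An operator $A$ on $U$ is a \emph{certificate} if there are numbers $t_v$ and
symmetric operators $A_v$ on $U$, with $t_s=0$, $t_d=1$, $A_s=0$ and $A_d=A$,
such that
\begin{equation}\label{eq:cert}
\begin{pmatrix}A_v-A_u&b_e\\ b_e^\top&t_v-t_u\end{pmatrix}\succeq0
\qquad\text{for every edge }e=(u,v).
\end{equation}
\end{defn}

Certificates form a convex set. Summing \eqref{eq:cert} along a path and taking
a Schur complement shows that $b_xb_x^\top\preceq A$ for every $x\in X$.

\begin{lem}\label{lem:chain}
Let $\Sigma\succeq0$ be an operator on $U$ with
$\sum_{e\in x}b_e^\top\Sigma b_e\le1/2$ for all $x\in X$. Then some certificate
has $\tr(\Sigma A)\le C_1m$, where $C_1=10^4$.
\end{lem}

\begin{proof}
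\emph{Times.} Give edge $e$ the weight $b_e^\top\Sigma b_e$, and let
$\lambda(v)\le1/2$ be the largest weight of a path from $s$ to $v$. A port $a$
of $v$ gets the time $t(a)=\lambda(v)+\epsilon_a$. Here $\epsilon_a$ increases
strictly from $0$ to $1-\lambda(d)$ along the list
$s^+,v_1^-,v_1^+,\dots,d^-$, and is chosen so that all times are distinct. For
$e=(u,v)$ the interval $I_e=(t(u^+),t(v^-)]$ has length
$b_e^\top\Sigma b_e<|I_e|\le1$.

We shall place finitely many positive semidefinite $m\times m$ matrices, called
\emph{atoms}, at points of the real line. The \emph{cost} of an atom $Y$ is
$\tr(\Sigma Y)$. Writing $W(I)$ for the sum of the atoms in $I$, we will have
\begin{equation}\label{eq:atoms}
b_eb_e^\top/|I_e|\preceq2W(I_e)\ \text{ for all }e,
\qquad\text{total cost}\le4940\,m .
\end{equation}
This suffices. Take $t_v=t(v^+)$ for $v\ne d$ and $t_d=1$, and let $A_v$ be the
compression of $2W((0,t_v])$ to $U$. Since $I_e\subseteq(t_u,t_v]$ and
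$b_e\in U$, condition \eqref{eq:cert} follows by a Schur complement.
Compression to $U$ does not change costs.

\emph{Nets.} Define a metric $\rho$ on the ports by
\[
\rho(a,a')^2=\max\{(\one_a-\one_{a'})^\top\Sigma(\one_a-\one_{a'}),\
|t(a)-t(a')|\}.
\]
Choose sets $Z_{-4}\subseteq Z_{-3}\subseteq\cdots$, where $Z_j$ is a maximal
set of ports with pairwise distances greater than $2^{-j}$. For large $j$ it
contains every port. A port $h\in Z_i\setminus Z_{i-1}$ has \emph{level} $i$.
Give it a parent $h^*\in Z_{i-1}$ with $\rho(h,h^*)\le2^{1-i}$. For any port
$a$, let $a_j$ be the first member of $Z_j$ in the sequence
$a,a^*,a^{**},\dots$. Summing a geometric series gives
\begin{equation}\label{eq:anc}
\rho(a,a_j)\le2\cdot2^{-j},\qquad|t(a)-t(a_j)|\le4\cdot4^{-j}.
\end{equation}

An edge $e=(u,v)$ has \emph{scale} $j\ge0$ if $4^{-j}\le|I_e|<4^{1-j}$. With
$a=u^+$ and $a'=v^-$ we then have $\rho(a,a')<2\cdot2^{-j}$, and so
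$\rho(a_j,a'_j)<6\cdot2^{-j}$. Put
\[
\beta_e=\one_{a'_j}-\one_{a_j},\qquad g_i=\one_{a_i}-\one_{a_{i-1}},\qquad
g_i'=\one_{a'_i}-\one_{a'_{i-1}},
\]
so that $b_e=\beta_e+\sum_{i>j}(g_i'-g_i)$. Since
$4^{-j}+2\sum_{i>j}4^{-i}\le2|I_e|$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\frac{b_eb_e^\top}{2|I_e|}\preceq4^j\beta_e\beta_e^\top
+\sum_{i>j}4^i\big(g_ig_i^\top+g_i'g_i'^\top\big).
\end{equation}
We dominate each term on the right by a separate atom in $I_e$.

\emph{Atoms for $g_i$ and $g'_i$.} For each port $h$ of level $i\ge1$, place
the atom $4^i(\one_h-\one_{h^*})(\one_h-\one_{h^*})^\top$ at every point of
$4^{-i}\Z$ within $5\cdot4^{-i}$ of $t(h)$. There are at most $11$ atoms per
port, each of cost at most $4$, so the total cost is at most $44m$.

If $g_i\ne0$, then $a_i$ has level $i$ and $a_{i-1}$ is its parent, and
similarly for $g'_i$. For $i>j$, the first and last points of $4^{-i}\Z$ in
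$I_e$ are distinct, and lie within $4^{-i}$ of $t(a)$ and $t(a')$ respectively.
By \eqref{eq:anc} they carry the atoms needed for $g_i$ and $g_i'$.

\emph{Atoms for $\beta_e$.} For $j\ge0$ and $z\in4^{-j}\Z$, consider the
nonzero vectors $\beta_e$ for which $e$ has scale $j$ and $z\in I_e$. Suppose
they span a space of dimension $D>0$. By the Kiefer--Wolfowitz theorem, some
convex combination $S$ of the matrices $\beta_e\beta_e^\top$ satisfies
$\beta_e\beta_e^\top\preceq DS$ for all of them. Place the atom $4^jDS$ at $z$.
Its cost is at most $36D$. Every interval of scale $j$ contains a point of
$4^{-j}\Z$, so the first term of \eqref{eq:cs} is dominated as well.

It remains to add up the dimensions. Call a member of $Z_j$ \emph{crowded} if
another member lies within distance $6\cdot2^{-j}$ of it, and let $m_j$ be the
number of crowded members. Both ports of each vector $\beta_e$ above are
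crowded, and by \eqref{eq:anc} their times are within $8\cdot4^{-j}$ of $z$.
The dimension $D$ is at most the number of such ports, and a port is counted
for at most $17$ values of $z$. So the cost at scale $j$ is at most
$36\cdot17\,m_j$.

Members of $Z_{j-4}$ are more than $16\cdot2^{-j}$ apart. Those that are
crowded in $Z_j$ therefore have distinct near neighbours in
$Z_j\setminus Z_{j-4}$. It follows that $m_j\le2|Z_j\setminus Z_{j-4}|$, and
so $\sum_jm_j\le8m$. These atoms cost at most $4896m$ in all, which proves
\eqref{eq:atoms}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:G}]
Consider the semidefinite program
\begin{equation}\label{eq:sdp}
\text{minimize }|y|\quad\text{over flows $y\ge0$ and certificates $A$ with }
A\preceq L_y .
\end{equation}
For a feasible point, \eqref{eq:ports} gives
$(\mu^\top x)^2\le\phi^\top A\phi\le\mu^\top F(\bar y)\mu$ for all $\mu$ and
$x$. So the product design $p_0=\bar y/|y|$ satisfies
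$x^\top F(p_0)^{-1}x\le|y|$.

We claim that the optimum is at most $4C_1m$. Otherwise the convex set of all
operators $4C_1mL_y-A$, with $|y|=1$ and $A$ a certificate, misses the open
cone of positive definite operators on $U$. Separating the two gives a nonzero
$\Sigma\succeq0$ on $U$ such that
\[
4C_1m\tr(\Sigma L_y)\le\tr(\Sigma A)
\]
for all such $y$ and $A$. The maximum of $\tr(\Sigma L_y)$ over unit flows is
$\max_x\sum_{e\in x}b_e^\top\Sigma b_e$. It is positive because the $b_e$ span
$U$, and we scale $\Sigma$ so that it equals $1/2$. Then every certificate has
$\tr(\Sigma A)\ge2C_1m$, contrary to Lemma \ref{lem:chain}.

The program has polynomial size, and its variables are bounded in terms of
$|y|$, since $0\le t_v\le1$ and $0\preceq A_v\preceq L_y$. It also has a
strictly feasible point of polynomial norm and inverse polynomial margin. For
this, number the nodes $i=0,\dots,N+1$ and take $t_i=i/(N+1)$ and
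$A_i=3(N+1)iI_U$. Let $y$ send a polynomially large flow through every edge,
which suffices because the nonzero eigenvalues of an unweighted Laplacian on
$m$ vertices are at least $m^{-2}$. The ellipsoid method therefore finds a
feasible point of value at most $4C_1m+1$ in polynomial time.
\end{proof}

Every design $p$ now satisfies $\tr(F(p_0)^{-1}F(p))\le CN$. So $p$ can improve
on $p_0$ by a factor $t$ only on subspaces of dimension at most $CN/t$. These
few directions can be repaired by a few fixed paths, in the spirit of the
ultrasparsifiers of \cite{KMST}.

\begin{cor}
For every design $p$ and every $1\le k\le N$ there is a design $p_1$ supported
on $O(k)$ paths such that $F(p)\preceq3F(p_1)+(N/k)F(p_0)$.
\end{cor}

\begin{proof}
The stable rank sparsification theorem of \cite{CNW} gives the following. If
$\sum_xp(x)a_xa_x^\top\preceq I$ has trace $O(k)$, then some measure $q$
supported on $O(k)$ points satisfies
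$\|\sum_x(q(x)-p(x))a_xa_x^\top\|\le1/4$. Apply this to
$a_x=(S^{-1/2}x,1)/\sqrt2$, where $S=F(p)+(N/k)F(p_0)$. The trace is $O(k)$ by
Theorem \ref{thm:G}. The last coordinate shows that $q$ has mass between $1/2$
and $3/2$. The other coordinates show that $F(q)\succeq F(p)-S/2$, that is,
$F(p)\preceq2F(q)+(N/k)F(p_0)$. Let $p_1$ be $q$ normalized.
\end{proof}

The mixture $(p_0+p_1)/2$ needs $O(k)$ header values, which are written once at
the source. Thus for $F$ the rate $N/k$ is attained without rewriting the
header, and by Corollary \ref{cor:main} rewriting does not improve this rate.

\section{Conclusions}

The memory a probe needs depends on what is being estimated. For the worst
direction, or for a chosen set of nodes, $k$ header states cost a factor
$\Theta(N/k)$ in the worst case. For the determinant one bit is within a
constant of optimal. For predicting path delays from equally noisy probes, no
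header is needed to come within a constant.

Several points are not settled. For the total MSE a factor $\log^2(2N/k)$
separates our bounds. Theorem \ref{thm:upper} converts a given design, and does
not find an optimal one. Theorem \ref{thm:G} concerns $F$, and we do not know
whether a bounded header gives the analogous guarantee for $M$. Finally, the
constants in Theorems \ref{thm:D} and \ref{thm:G} are large, and their best
values are unknown.

\end{document}
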